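# Sharp robustness limits of periodically time-varying memory static output feedback for discrete-time LTI systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A periodically time-varying memory static output feedback controller (PTVMSOFC) erases its memory every $N$ steps. This paper determines how much normalized coprime factor margin the erasure can cost for a minimal, strictly proper plant. Let $b_{\rm opt}$ be the best margin of LTI controllers. As $N\to\infty$, the best margin of a PTVMSOFC converges to its supremum $b_\infty$, and
$$\tfrac12\Big(\sqrt{1+8b_{\rm opt}^2}-1\Big)\le b_\infty\le b_{\rm opt}.$$
Every value in this interval occurs. The lower bound is approached by resetting any nearly optimal LTI controller, with a period that depends on the plant and the controller. For each $b_{\rm opt}\in(0,1)$ there is a third-order single-input single-output plant on which no periodically erased controller, even a nonlinear one, exceeds that bound. Finally, $b_\infty<b_{\rm opt}$ for almost every plant of order at least two.

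## 1 Introduction

Static output feedback (SOF) is cheap to implement but fails on many plants, whereas dynamic output feedback (DOF) stabilizes every minimal plant. Lee, Joo and Tak (2014) proposed an intermediate structure, the PTVMSOFC, which stores the measurements of the current period and discards them when the period ends. With period three, their algorithms stabilized up to 999 of 1000 random third-order plants, and they suggested the structure as an alternative to full-order DOF.

That comparison concerns stabilization and computational cost. Here we ask a different question: *if a plant can be controlled robustly, how much of that robustness remains available to a controller that must periodically forget everything?* The closest lines of work are the following:

- Periodic memory state feedback was developed for polytopic uncertainty (Ebihara et al., 2011). Trégouët et al. (2011) proposed a reset-free variant, because the reset makes performance depend on timing.
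- LTI output feedback controllers with periodic resets arise in encrypted control. Murguia et al. (2020) gave sufficient linear matrix inequality conditions for their design.
- With unrestricted memory, the optimal normalized coprime factor margin has a closed form (Glover and McFarlane, 1989; Walker, 1990). It has also been computed for periodic and multirate plants (Chai and Qiu, 2002).
- $\mathcal H_\infty$ control with an unknown initial state was solved by Khargonekar et al. (1991). See also Başar and Bernhard (1995).

To our knowledge, neither a universal guarantee nor an unavoidable loss has been established for controllers that forget.

One might expect rare resets to cost almost nothing. We show that, for almost every plant of order at least two, the loss persists however long the period is. It is nevertheless bounded independently of the dimensions: from a margin $b$, sufficiently rare resets retain any margin below
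$$\varphi(b):=\tfrac12\big(\sqrt{1+8b^2}-1\big).$$
The function $\varphi$ is optimal at every $b\in(0,1)$. Since $\varphi(b)\sim2b^2$ as $b\to0$, forgetting essentially squares a small margin in the worst case.

We first prove the guarantee and construct plants that attain it. Next, we give a necessary and sufficient synthesis condition for each period and pass to the limit. This yields all possible pairs $(b_{\rm opt},b_\infty)$, a non-iterative design, and the genericity statement.

## 2 Preliminaries

### 2.1 Notation

$\mathbb S_+^n$: real symmetric positive definite $n\times n$ matrices; $\preceq$: semidefinite order; $\rho$: spectral radius; $M^\dagger$: pseudoinverse; $\mathbf e_i$: $i$-th unit vector; $|x|$: Euclidean norm; $|x|_P^2:=x^TPx$; $\|z\|$: $\ell_2$ norm over the time interval under consideration; $\lceil k\rceil_N$: $k$ modulo $N$.

For $P,Q\in\mathbb S_+^n$, we often use that $\rho(PQ)\le c$ is equivalent to $P\preceq cQ^{-1}$.

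### 2.2 Problem formulation

Let the plant be subject to an input disturbance $d$ and a measurement error $e$:
$$x(k+1)=Ax(k)+Bv(k),\qquad v=u+d,\qquad y=Cx-e.\tag{1}$$
Here $x\in\mathbb R^n$, $u\in\mathbb R^m$, $y\in\mathbb R^p$, and $n\ge1$. Throughout, $(A,B,C)$ is controllable and observable. An $N$-PTVMSOFC is a law
$$u(k)=\sum_{i=0}^{\lceil k\rceil_N}F^{(\lceil k\rceil_N,\,i)}\,y(k-i).\tag{2}$$
Equivalently, it applies one causal linear map afresh in each period.

Collect the plant signals, controller signals and disturbances as
$$z:=(v,Cx),\qquad r:=(u,y),\qquad w:=(d,e)=z-r.$$
The *margin* of an asymptotically stabilizing controller is the largest $b$ such that $b\|z\|\le\|w\|$ for all $w\in\ell_2$, starting from rest. Other controllers have margin zero. For LTI controllers this is the usual robustness radius for normalized coprime factor or gap metric uncertainty (Georgiou and Smith, 1990).

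Let $b_{\rm opt}$ be the supremum of the margins of finite-dimensional proper LTI controllers. Let $b_N$ be the supremum over (2), and put $b_\infty:=\sup_Nb_N$. The problem is to find the exact relation between $b_\infty$ and $b_{\rm opt}$.

## 3 Main result

### 3.1 Energy representation

Define the Riccati maps
$$\mathcal R(P):=C^TC+A^T(P^{-1}+BB^T)^{-1}A,\qquad \tilde{\mathcal R}(Q):=BB^T+A(Q^{-1}+C^TC)^{-1}A^T.$$
They are interchanged on passing to the dual plant $(A^T,C^T,B^T)$. By minimality, they map $\mathbb S_+^n$ into itself. Least squares gives
$$|\xi|^2_{\mathcal R(P)}=\min_v\big\{|v|^2+|C\xi|^2+|A\xi+Bv|_P^2\big\},\tag{3}$$
$$|\xi|^2_{\tilde{\mathcal R}(Q)^{-1}}=\min_{Ax+Bv=\xi}\big\{|v|^2+|Cx|^2+|x|^2_{Q^{-1}}\big\}.\tag{4}$$
By (3), $\mathcal R$ is monotone and $\mathcal R(\tau P)\preceq\tau\mathcal R(P)$ for $\tau\ge1$. The same holds for $\tilde{\mathcal R}$.

We use the following standard facts of linear quadratic (LQ) control. The two maps have unique fixed points $X$ and $Y$ in $\mathbb S_+^n$, to which their iterates converge. The least energy $\sum_{k\ge0}|z(k)|^2$ of a plant trajectory starting at $\xi$ is $|\xi|_X^2$. It is attained only by the LQ trajectory $x(k)=A_c^k\xi$, where $A_c:=(I+BB^TX)^{-1}A$ satisfies $\rho(A_c)<1$.

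The discrete-time Glover–McFarlane formula (Walker, 1990) is
$$b_{\rm opt}=(1+\mu^2)^{-1/2},\qquad \mu^2:=\rho(XY)>0.\tag{5}$$

The next lemma is the familiar interpretation of $Y$ in LQG balancing (Jonckheere and Silverman, 1983).

**Lemma 1.** *The infimum of $\|z\|^2$ over finite plant trajectories from $0$ to $\xi$ is $|\xi|^2_{Y^{-1}}$.*

**Proof.** By (4), $|x(k+1)|^2_{Y^{-1}}\le|x(k)|^2_{Y^{-1}}+|z(k)|^2$. Summation gives the lower bound.

Iterating the minimizer of (4) backwards from $\xi$ gives a trajectory on $k\le0$ with energy at most $|\xi|^2_{Y^{-1}}$. By observability, its state tends to zero as $k\to-\infty$. By controllability, a sufficiently remote state of this trajectory can be reached from $0$ with arbitrarily small energy. ∎

We also need a version, with an initial state, of the fact that complementary projections have equal norms (see Foias et al., 1993).

**Lemma 2.** *Fix a finite horizon, a causal linear controller starting from rest, a subspace $\mathcal V\subseteq\mathbb R^n$, and $M\succeq0$. Let $\nu>0$ and $\gamma^2=1+\nu^2$. The following statements are equivalent:*

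*a) $\|z\|^2\le\gamma^2\|w\|^2+\nu^2|x(0)|_M^2$ for all $w$ and all $x(0)\in\mathcal V$.*

*b) $\|r\|^2\le\gamma^2\|w\|^2+\gamma^2|x(0)|_M^2$ for all $w$ and all $x(0)\in\mathcal V$.*

**Proof.** Any plant trajectory $z$ and any controller trajectory $r$ together form the closed-loop response to $w=z-r$. They can therefore be chosen and scaled independently. With $q:=\|z\|^2+|x(0)|_M^2$, the two statements read
$$\nu^2q-2\gamma^2\langle z,r\rangle+\gamma^2\|r\|^2\ge0,\qquad \gamma^2q-2\gamma^2\langle z,r\rangle+\nu^2\|r\|^2\ge0.$$
Multiplying the plant trajectory by $\gamma/\nu$ and the controller trajectory by $\nu/\gamma$ turns the first into the second. ∎

Finally, let $S_*\in\mathbb S_+^n$ be the solution of $S_*YS_*=X$. This is the geometric mean of $X$ and $Y^{-1}$, and it equals $I$ in LQG balanced coordinates. Applying the Cauchy–Schwarz inequality to $(Y^{-1/2}\xi)^T(Y^{1/2}S_*\xi)$, and then to the dual plant, gives
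$$|\xi|^2_{S_*}\le|\xi|_X\,|\xi|_{Y^{-1}},\qquad |\xi|^2_{S_*^{-1}}\le|\xi|_Y\,|\xi|_{X^{-1}}.\tag{6}$$

### 3.2 Resetting an LTI controller

The main step compares two quantities. Part a) below gives a reserve that the loop has accumulated when a reset occurs. Part b) bounds the cost of restarting the controller. Both are expressed through the same matrix $S_*$, whatever the controller is.

**Lemma 3.** *Let an LTI controller have margin $b>0$, and let $\gamma>1/\varphi(b)$. Put*
$$\nu:=\sqrt{\gamma^2-1},\qquad\kappa:=\gamma^2b^2,\qquad h:=2\sqrt{\kappa(\kappa-1)}.$$
*Then $\kappa>1$ and $h>\nu$. On any horizon $[0,t)$, with the controller initially at rest, the following hold:*

*a) If $x(0)=0$, then $\|z\|^2+h|x(t)|^2_{S_*}\le\gamma^2\|w\|^2$.*

*b) For every $x(0)$, $\|z\|^2\le\gamma^2\|w\|^2+(\nu^2/h)|x(0)|^2_{S_*}$.*

**Proof.** We have $\varphi(b)<1$ and $\varphi(b)(1+\varphi(b))=2b^2$. Thus $\gamma>1$ and $\gamma+1<2\kappa$. It follows that $\kappa>1$ and $h^2=(2\kappa-1)^2-1>\nu^2$. By (6) and the arithmetic-geometric mean inequality,
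$$\kappa X+(\kappa-1)Y^{-1}\succeq hS_*,\qquad \kappa Y+(\kappa-1)X^{-1}\succeq hS_*^{-1}.\tag{7}$$

a) Set $w=0$ from time $t$ on. The energy of $z$ from that time on is at least $|x(t)|_X^2$. The margin and Lemma 1 therefore give
$$\gamma^2\|w\|^2\ge\kappa\big(\|z\|^2+|x(t)|_X^2\big)\ge\|z\|^2+(\kappa-1)|x(t)|^2_{Y^{-1}}+\kappa|x(t)|_X^2.$$
Now apply (7).

b) Lemma 2 with $\mathcal V=\{0\}$ shows that $b\|r\|\le\|w\|$ on every finite horizon when the whole loop starts from rest.

Write $x(0)=\xi_1+\xi_2$, and let $z_2$ be the LQ trajectory from $\xi_2$. Then $z-z_2$ is a plant trajectory from $\xi_1$. Precede it by a trajectory from $0$ to $\xi_1$, and precede $r$ by the same number of zeros. By time invariance, the result is a closed-loop response from rest. Taking the infimum in Lemma 1 yields
$$b^2\|r\|^2\le|\xi_1|^2_{Y^{-1}}+\|w-z_2\|^2\le|\xi_1|^2_{Y^{-1}}+\kappa\|w\|^2+\frac{\kappa}{\kappa-1}|\xi_2|_X^2.$$
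Hence
$$\|r\|^2\le\gamma^2\Big(\|w\|^2+\frac{|\xi_1|^2_{Y^{-1}}}{\kappa}+\frac{|\xi_2|_X^2}{\kappa-1}\Big).$$
The minimum of the last two terms over all splittings of $x(0)$ is
$$x(0)^T\big(\kappa Y+(\kappa-1)X^{-1}\big)^{-1}x(0),$$
which is at most $|x(0)|^2_{S_*}/h$ by (7). Lemma 2 with $\mathcal V=\mathbb R^n$ and $M=S_*/h$ gives b). ∎

Since $h>\nu^2/h$, the reserve exceeds the restart cost.

**Theorem 1.** *Let a finite-dimensional LTI controller have margin $b>0$, and let $0<\beta<\varphi(b)$. There is an $N_0$, depending on the plant, the controller and $\beta$, with the following property. If the controller state is set to zero at times $0=t_0<t_1<\cdots$ with $t_{i+1}-t_i\ge N_0$, then the loop is asymptotically stable and has margin at least $\beta$.*

*In particular, let $F^{(j,i)}$ be the $i$-th Markov parameter of the controller. Then (2) has margin at least $\beta$ for every $N\ge N_0$.*

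**Proof.** Choose $\gamma$ with $1/\varphi(b)<\gamma<1/\beta$, and use the notation of Lemma 3. Put $\lambda:=\min\{h/\nu,\ 1/(\beta\gamma)\}>1$. Consider an interval between two resets, shifted to $[0,N)$, and let
$$E:=\gamma^2\|w\|^2+(\nu^2/h)|x(0)|^2_{S_*}.$$

Let $\chi$ be the joint state of the plant and the controller. The LTI loop is exponentially stable, so there are constants $c_1,c_2$, independent of $N$, such that:

- $\sum_{k<N}|\chi(k)|^2\le c_1^2E$;
- the free response from any state $\chi_0$ satisfies $\|z\|^2+h|x(t)|^2_{S_*}\le c_2^2|\chi_0|^2$ on every horizon $[0,t)$.

Choose $j<N$ with $|\chi(j)|\le c_1\sqrt{E/N}$. From time $j$ on, subtract the free response from $\chi(j)$. What remains satisfies Lemma 3 b) on $[0,j)$ and Lemma 3 a) on $[j,N)$. Its value of $\|z\|^2+h|x(N)|^2_{S_*}$ is therefore at most $E$. For the original response, the triangle inequality gives
$$\|z\|^2+h|x(N)|^2_{S_*}\le\big(1+c_1c_2/\sqrt N\big)^2E.$$
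Take $N_0\ge(c_1c_2/(\lambda-1))^2$. For $N\ge N_0$, the right-hand side is at most $\lambda^2E$, so
$$\|z\|^2+h|x(N)|^2_{S_*}\le\beta^{-2}\|w\|^2+h|x(0)|^2_{S_*}.$$

Summing over the intervals proves the gain bound. For $w=0$, it gives $\sum_{k\ge0}|z(k)|^2\le h|x(0)|^2_{S_*}$. By observability, $x(k)$ is then bounded by a multiple of $|x(0)|$ and tends to zero. On $[t_i,t_{i+1})$, $|\chi|$ is bounded by a fixed multiple of $|x(t_i)|$, which proves stability.

For $t_i=iN$, the reset controller is exactly (2) with the stated gains. ∎

**Remark 1.** The controller needs no advance notice of the resets. Also, no guarantee of this kind exists for time-invariant sliding-window laws $u(k)=\sum_{i<N}F_i\,y(k-i)$. Those controllers are stable, so their margin is zero on every plant that violates parity interlacing (Youla et al., 1974).

**Remark 2.** Write $b^{-2}=1+s^2$ and $\varphi(b)^{-2}=1+\nu^2$. Then $\nu/s\to2/\sqrt3$ as $b\to1$. This is the known norm of triangular truncation on $2\times2$ matrices (Angelos et al., 1992). The connection is that a reset deletes the block of the controller operator that maps the past to the future.

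### 3.3 Plants that attain the bound

A designer who knows the reset times might hope to beat Theorem 1, for example by storing information in the plant state. The following plants return such information one step too late.

For $\mu>0$ and $0<g<\mu$, put $a:=\sqrt{(1-g/\mu)(1+g\mu)}$ and
$$A=\begin{bmatrix}0&0&\sqrt a\\1&0&0\\0&\sqrt a&0\end{bmatrix},\qquad B=\sqrt g\,\mathbf e_1,\qquad C=\sqrt g\,\mathbf e_2^T.\tag{8}$$
This realization of $G(\zeta)=g\zeta/(\zeta^3-a)$ is minimal. Let $\nu_g$ be the positive root of
$$\nu^2=\mu(g+a\nu).\tag{9}$$

**Theorem 2.** *The following statements hold for the plant (8).*

*a) $b_{\rm opt}=(1+\mu^2)^{-1/2}$ and $\nu_g>\mu$.*

*b) Consider any deterministic causal controller, possibly nonlinear and time-varying. Suppose that at infinitely many fixed times $t$, the control $u(t)$ is a function of $y(t)$ alone. If $\|z\|\le\gamma\|w\|$ for all $w\in\ell_2$ when $x(0)=0$, then $\gamma^2\ge1+\nu_g^2$.*

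*c) Let $\gamma_*:=1/\varphi(b_{\rm opt})$. Then $g_*:=(\gamma_*-1)/\mu$ lies in $(0,\mu)$, and $1+\nu_{g_*}^2=\gamma_*^2$.*

**Proof.** a) By (3),
$$\mathcal R\big({\rm diag}(p_1,p_2,p_3)\big)={\rm diag}\Big(p_2,\ g+ap_3,\ \frac{ap_1}{1+gp_1}\Big).\tag{10}$$
The dual plant is obtained by exchanging the first two coordinates. Substitution now shows that
$$X=Y={\rm diag}(\mu,\mu,\sigma),\qquad\sigma:=\frac{a\mu}{1+g\mu},\qquad g+a\sigma=\mu.$$
Since $a^2<1+g\mu$, we have $\sigma<\mu$, and (5) gives $b_{\rm opt}$. Moreover, $\mu(g+a\mu)>\mu^2$, so $\nu_g>\mu$.

b) Taking $w=0$ gives $z=r=0$. Thus the controller answers an all-zero measurement record with $u=0$. At each of the special times, $y(t)=0$ therefore implies $u(t)=0$.

Fix $\varepsilon>0$ and a sufficiently late special time $t$. By Lemma 1, some plant trajectory reaches $x(t-1)=\mathbf e_2$ with energy $E\in[1/\mu,\ 1/\mu+\varepsilon]$. Choose the disturbance as follows.

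1. For $k<t-1$, produce this trajectory with $w=z$. Then $y=0$ and $u=0$.
2. At $k=t-1$, take $w=0$. Then $|z(t-1)|^2\ge g$. Whatever the controller does, $x(t)=(\sqrt g\,u(t-1),\ 0,\ \sqrt a)^T$.
3. At $k=t$, take $e=0$ and $d=s/\sqrt\mu$, where $s\in\mathbb R$. Then $y(t)=0$, so $u(t)=0$ and $x_1(t+1)=a+s\sqrt{g/\mu}$.
4. Afterwards take $w=0$. The remaining energy of $z$ is at least $|x(t+1)|_X^2\ge\mu x_1(t+1)^2$.

The gain bound gives
$$E+g+s^2/\mu+\mu\big(a+s\sqrt{g/\mu}\big)^2\le\gamma^2(E+s^2/\mu).$$
Letting $\varepsilon\to0$ and multiplying by $\mu$, we obtain
$$\big(\mu a+s\sqrt{\mu g}\big)^2+\mu g\le(\gamma^2-1)(1+s^2)\qquad\text{for all }s.$$
Hence $\gamma^2-1$ is at least the squared norm of
$$\begin{bmatrix}\mu a&\sqrt{\mu g}\\ \sqrt{\mu g}&0\end{bmatrix}.$$
By (9), this norm is $\nu_g$.

c) The definition of $\gamma_*$ is equivalent to
$$(\gamma_*+1)(1+\mu^2)=2\gamma_*^2.\tag{11}$$
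Therefore $\mu^2-\mu g_*=\gamma_*(\gamma_*-1)/(\gamma_*+1)>0$. For $g=g_*$, this gives $\mu a=\gamma_*\sqrt{(\gamma_*-1)/(\gamma_*+1)}$. With $\nu=\sqrt{\gamma_*^2-1}$, the right-hand side of (9) is $(\gamma_*-1)+\gamma_*(\gamma_*-1)=\nu^2$. ∎

**Example 1.** Take $\mu=9/\sqrt{15}$ and $g=g_*=\sqrt{15}/3$, so that
$$G(\zeta)=\frac{\sqrt{15}\,\zeta}{3\zeta^3-4}.$$
Here $b_{\rm opt}=\sqrt{5/32}\approx0.395$, while Theorems 1 and 2 give $b_\infty=1/4$. The loss is more severe for harder plants. The extremal plant with $b_{\rm opt}=0.1$ has $b_\infty\approx0.0196$.

### 3.4 $N$-PTVMSOFC synthesis

We now turn from the worst case to a given plant. The next theorem joins the two ends of a finite-horizon certainty equivalence design (Khargonekar et al., 1991; Başar and Bernhard, 1995). We give a direct proof because the nonstrict inequalities are needed later.

**Theorem 3.** *Let $\nu>0$ and $\gamma=\sqrt{1+\nu^2}$. An $N$-PTVMSOFC with margin at least $1/\gamma$ exists if and only if there is an $S\in\mathbb S_+^n$ such that*
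$$\rho(X_jY_j)\le\nu^2,\quad j=0,\dots,N,\qquad X_j:=\mathcal R^{N-j}(\nu S),\quad Y_j:=\tilde{\mathcal R}^{j}(\nu S^{-1}).\tag{12}$$
*In that case, put*
$$\Delta_j:=\nu^2Y_j^{-1}-X_j\succeq0,\qquad K_j:=-(I+B^TX_{j+1}B)^{-1}B^TX_{j+1}A.$$
*One such controller starts each period with $\hat x=0$ and, at step $j$ of the period, computes*
$$\bar x=\hat x+\gamma^2(\Delta_j+\gamma^2C^TC)^\dagger C^T(y-C\hat x),\qquad u=K_j\bar x,\qquad\hat x^+=A\bar x+Bu.\tag{13}$$

**Proof.** (Sufficiency) Let $V_j:=|x|^2_{X_j}+|x-\hat x|^2_{\Delta_j}$ and $\tilde x:=x-\bar x$. Completing the square gives
$$|Ax+Bv|^2_{X_{j+1}}+|v|^2+|Cx|^2-|x|^2_{X_j}=|v-K_jx|^2_{I+B^TX_{j+1}B}.$$
The right-hand side is unchanged when $(x,v)$ is replaced by $(\tilde x,d)$. Also, $x^+-\hat x^+=A\tilde x+Bd$. Consequently,
$$\begin{aligned}V_{j+1}+|z|^2-|x|^2_{X_j}&=\nu^2|A\tilde x+Bd|^2_{Y_{j+1}^{-1}}+|d|^2+|C\tilde x|^2-|\tilde x|^2_{X_j}\\&\le|\tilde x|^2_{\Delta_j}+\gamma^2|C\tilde x|^2+\gamma^2|d|^2\\&\le|x-\hat x|^2_{\Delta_j}+\gamma^2|Cx-y|^2+\gamma^2|d|^2.\end{aligned}$$
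The first inequality follows from (4). The second holds because $\bar x$ minimizes the nonnegative quadratic function $x\mapsto|x-\hat x|^2_{\Delta_j}+\gamma^2|Cx-y|^2$.

Thus $V_{j+1}+|z|^2\le V_j+\gamma^2|w|^2$. Since $V_0=\nu|x(0)|_S^2$ and $V_N\ge\nu|x(N)|_S^2$, over one period we have
$$\nu|x(N)|_S^2+\|z\|^2\le\nu|x(0)|_S^2+\gamma^2\|w\|^2.\tag{14}$$
The gain bound and stability follow as in Theorem 1.

(Necessity) For $x(0)=\xi$, define
$$W_i(\xi):=\sup_w\sum_{k<iN}\big(|z(k)|^2-\gamma^2|w(k)|^2\big).$$
Through $d$, the loop can be steered from rest to $\xi$ at a multiple of $N$, where the controller has no memory. The gain bound therefore bounds $W_i(\xi)$ uniformly in $i$.

Each $W_i$ is a quadratic form, since it is a finite partial supremum of one. The sequence is nondecreasing. Its limit is positive definite, by observability and the choice $w=0$. Write the limit as $\nu|\xi|_S^2$. Dynamic programming then gives (14).

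Fix $j$ and $\xi$. By (4), there is a plant trajectory with $x(j)=\xi$ and
$$|x(0)|^2_{Y_0^{-1}}+\sum_{k<j}|z(k)|^2=|\xi|^2_{Y_j^{-1}}.$$
Produce it with $w=z$ and $r=0$, and set $w=0$ from time $j$ on. By (3) and (14),
$$|\xi|^2_{X_j}\le\nu|x(N)|_S^2+\sum_{j\le k<N}|z(k)|^2\le\nu|x(0)|_S^2+\nu^2\sum_{k<j}|z(k)|^2=\nu^2|\xi|^2_{Y_j^{-1}}.$$
This is (12). ∎

For fixed $\nu$, condition (12) has $n(n+1)/2$ unknowns, whatever the period. We do not claim that it is convex.

### 3.5 Long periods

For long periods, the two recursions in (12) separate. Call a pair $(\nu,S)\in(0,\infty)\times\mathbb S_+^n$ *admissible* if
$$\rho\big(\mathcal R^k(\nu S)\,Y\big)\le\nu^2,\qquad\rho\big(X\,\tilde{\mathcal R}^k(\nu S^{-1})\big)\le\nu^2\qquad\text{for all }k\ge0.\tag{15}$$
The case $k=0$ reads
$$X\preceq\nu S\preceq\nu^2Y^{-1}.\tag{16}$$
Since $\rho(A_c)<1$, we can fix $c>0$ and $\theta\in(0,1)$ such that $(A_c^k)^TY^{-1}A_c^k\preceq c\,\theta^{2k}X$ for all $k$. Choose them so that the corresponding bound also holds for the dual plant.

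**Theorem 4.** *a) Every pair that satisfies (12) for some $N$ is admissible.*

*b) If $(\nu,S)$ is admissible and $c\nu^2\theta^N<1$, then $(\tau\nu,S)$ satisfies (12), where $\tau:=(1-c\nu^2\theta^N)^{-1}$.*

*c) Among admissible pairs, $\nu$ has a least value $\nu_\infty\ge\mu$. Moreover,*
$$b_\infty=(1+\nu_\infty^2)^{-1/2},\qquad(1-c\nu_\infty^2\theta^N)\,b_\infty\le b_N\le b_\infty.$$

**Proof.** a) The cases $j=0$ and $j=N$ of (12) give $\mathcal R^N(\nu S)\preceq\nu S$ and $\tilde{\mathcal R}^N(\nu S^{-1})\preceq\nu S^{-1}$. By monotonicity, both sequences of iterates decrease along each residue class modulo $N$. Their limits are $X$ and $Y$, so $X\preceq X_j$ and $Y\preceq Y_j$. Hence (12) implies (15) for $k\le N$, and the decrease extends it to all $k$.

b) Using the LQ trajectory in (3) gives $\mathcal R^k(P)\preceq X+(A_c^k)^TPA_c^k$. If $j\le N/2$, then (16) yields
$$\mathcal R^{N-j}(\tau\nu S)\preceq(1+\tau c\nu^2\theta^N)X=\tau X.$$
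Also, $\tilde{\mathcal R}^j(\tau\nu S^{-1})\preceq\tau\tilde{\mathcal R}^j(\nu S^{-1})$. By (15), the spectral radius of the product is at most $\tau^2\nu^2$. The case $j\ge N/2$ is dual.

c) Admissible pairs exist by Theorems 1 and 3 and part a). By (16), they satisfy $\nu\ge\mu$, and those with $\nu$ at most a given constant form a compact set. The minimum is therefore attained. Theorem 3 and part a) give $b_N\le(1+\nu_\infty^2)^{-1/2}$. When $c\nu_\infty^2\theta^N<1$, part b) gives
$$b_N\ge(1+\tau^2\nu_\infty^2)^{-1/2}\ge\tau^{-1}(1+\nu_\infty^2)^{-1/2}.$$
Otherwise the claimed lower bound is trivial. Letting $N\to\infty$ identifies $b_\infty$. ∎

We can now answer the problem of Section 2.2.

**Corollary 1.** *As the plant ranges over all minimal systems (1), the pairs $(b_{\rm opt},b_\infty)$ fill exactly the set*
$$\{(b,\beta):\ 0<b<1,\ \ \varphi(b)\le\beta\le b\}.$$
*Each pair is realized by a single-input single-output plant of order at most three.*

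**Proof.** The inequalities follow from Theorem 1, Theorem 4 c) and (5).

Given $b$, let $\mu:=\sqrt{b^{-2}-1}$. The plant $\mu/\zeta$ has $b_{\rm opt}=b$, and the zero controller attains this margin. This realizes $\beta=b$.

For the plant (8), put $\nu:=\nu_g$, $\ell:=\nu^2/\mu=g+a\nu$ and $L:={\rm diag}(\ell,\ell,\nu)$. Since $\nu>\mu>\sigma$, we have $\nu I\preceq L\preceq\nu^2Y^{-1}$. Since $\ell>\mu$,
$$a^2\le(1-g/\ell)(1+g\ell)=a\nu(1+g\ell)/\ell.$$
Together with (10), this gives $\mathcal R(L)\preceq L$. Hence $\mathcal R^k(\nu I)\preceq\nu^2Y^{-1}$ for all $k$, and the dual inequality follows by symmetry. So $(\nu_g,I)$ is admissible. Theorems 2 b) and 4 c) now show that $b_\infty=(1+\nu_g^2)^{-1/2}$.

This value is continuous in $g$, equals $\varphi(b)$ at $g_*$, and tends to $b$ as $g\to\mu$. ∎

The guaranteed margin can be approached exponentially fast in $N$, without solving any matrix inequality.

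**Corollary 2.** *Let $\gamma_*:=1/\varphi(b_{\rm opt})$ and $\nu_*:=\sqrt{\gamma_*^2-1}$, and suppose that $\varepsilon_N:=c\nu_*^2\theta^N<1$. Then the controller (13), with $S=S_*$ and $\nu=\nu_*/(1-\varepsilon_N)$, has margin at least $(1-\varepsilon_N)\varphi(b_{\rm opt})$.*

**Proof.** By Theorems 3 and 4 b), it suffices to show that $(\nu_*,S_*)$ is admissible. Let $|\xi|_{Y^{-1}}=1$, and let $E$ be the energy of the first $k$ steps of the LQ trajectory from $\xi$. Then $|x(k)|_X^2\le\mu^2-E$ and $|x(k)|^2_{Y^{-1}}\le1+E$. By (3), (6) and (11),
$$\begin{aligned}|\xi|^2_{\mathcal R^k(\nu_*S_*)}&\le E+\nu_*\sqrt{(\mu^2-E)(1+E)}\\&\le E+\tfrac12(\gamma_*+1)(\mu^2-E)+\tfrac12(\gamma_*-1)(1+E)=\nu_*^2.\end{aligned}$$
This is the first inequality of (15). The second is dual. ∎

It remains to show that some loss is typical.

**Corollary 3.** *If $n=1$, then $b_1=b_{\rm opt}$. If $n\ge2$ and $m,p\ge1$, then $b_\infty<b_{\rm opt}$ for Lebesgue almost every $(A,B,C)$.*

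**Proof.** For $n=1$, condition (12) holds with $N=1$, $\nu=\mu$ and $S=X/\mu$.

Let $n\ge2$. Call a plant *regular* if the $n^2$ matrices $A_c^k(YX)^l$, $0\le k,l<n$, span $\mathbb R^{n\times n}$. For a regular plant, $YX$ is not a multiple of $I$, and every eigenvector of $YX$ is cyclic for $A_c$.

Suppose that the plant and its dual are regular and that $b_\infty=b_{\rm opt}$. By Theorem 4, some pair $(\mu,S)$ is admissible. Choose $\xi\ne0$ with $YX\xi=\mu^2\xi$. For each $k$, take a trajectory from $\xi$ that attains $|\xi|^2_{\mathcal R^k(\mu S)}$. By (15) and (16),
$$|\xi|_X^2\le\|z\|^2+|x(k)|_X^2\le\|z\|^2+\mu|x(k)|_S^2\le\mu^2|\xi|^2_{Y^{-1}}=|\xi|_X^2.$$
Equality in the first step forces $x(k)=A_c^k\xi$. Equality in the second gives $(\mu S-X)A_c^k\xi=0$. Since $\xi$ is cyclic, $\mu S=X$. Dually, $\mu S^{-1}=Y$. Hence $YX=\mu^2I$, a contradiction.

We finally show that almost every plant is regular; the same then holds for its dual. The stabilizable and detectable triples form an open set. This set is connected, as is seen by scaling $A$ to zero. On it, the stabilizing Riccati solutions are real analytic by the implicit function theorem. Regularity is thus the nonvanishing of an analytic determinant, and one regular plant of each size suffices.

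Take $A={\rm diag}(a_1,\dots,a_n)$ with distinct $a_i\in(0,1)$. Let $B$ and $C^T$ have first column $\varepsilon(1,\dots,1)^T$ and all other columns zero. As $\varepsilon\to0$,
$$A_c\to A,\qquad\varepsilon^{-4}YX\to\Gamma^2,\qquad\Gamma:=\big[(1-a_ia_j)^{-1}\big]_{i,j}.$$
The matrices $A^k\Gamma^{2l}$ span $\mathbb R^{n\times n}$ if every $\mathbf e_i$ is cyclic for $\Gamma^2$. For each $i$, this is the nonvanishing of a rational function $D_i(a_1,\dots,a_n)$.

For increasing $a_i$, the Cauchy matrix $\Gamma$ is strictly totally positive. Such a matrix has distinct positive eigenvalues, and its eigenvectors have nonzero first entries (Gantmacher and Krein, 2002). Thus $D_1\not\equiv0$. Permuting the $a_i$ shows that $D_i\not\equiv0$ for every $i$. Some choice of the $a_i$ therefore makes all $D_i$ nonzero, and the plant is then regular for small $\varepsilon>0$. ∎

## References

Angelos, J. R., Cowen, C. C., and Narayan, S. K. (1992). Triangular truncation and finding the norm of a Hadamard multiplier. *Linear Algebra Appl.*, 170, 117–135.

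Başar, T., and Bernhard, P. (1995). *H∞-Optimal Control and Related Minimax Design Problems*, 2nd ed. Birkhäuser.

Chai, L., and Qiu, L. (2002). Multirate periodic systems, ν-gap metric and robust stabilization. *Proc. MTNS*.

Ebihara, Y., Peaucelle, D., and Arzelier, D. (2011). Periodically time-varying memory state-feedback controller synthesis for discrete-time linear systems. *Automatica*, 47, 14–25.

Foias, C., Georgiou, T. T., and Smith, M. C. (1993). Robust stability of feedback systems: a geometric approach using the gap metric. *SIAM J. Control Optim.*, 31, 1518–1537.

Gantmacher, F. R., and Krein, M. G. (2002). *Oscillation Matrices and Kernels and Small Vibrations of Mechanical Systems*, revised ed. AMS Chelsea.

Georgiou, T. T., and Smith, M. C. (1990). Optimal robustness in the gap metric. *IEEE Trans. Automat. Control*, 35, 673–686.

Glover, K., and McFarlane, D. (1989). Robust stabilization of normalized coprime factor plant descriptions with H∞-bounded uncertainty. *IEEE Trans. Automat. Control*, 34, 821–830.

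Jonckheere, E. A., and Silverman, L. M. (1983). A new set of invariants for linear systems: application to reduced order compensator design. *IEEE Trans. Automat. Control*, 28, 953–964.

Khargonekar, P. P., Nagpal, K. M., and Poolla, K. R. (1991). H∞ control with transients. *SIAM J. Control Optim.*, 29, 1373–1393.

Lee, D. H., Joo, Y. H., and Tak, M. H. (2014). Periodically time-varying memory static output feedback control design for discrete-time LTI systems. arXiv:1408.6879.

Murguia, C., Farokhi, F., and Shames, I. (2020). Secure and private implementation of dynamic controllers using semihomomorphic encryption. *IEEE Trans. Automat. Control*, 65, 3950–3957. arXiv:1812.04168.

Trégouët, J.-F., et al. (2011). Periodic FIR controller synthesis for discrete-time uncertain linear systems. *Proc. IEEE CDC-ECC*.

Walker, D. J. (1990). Robust stabilizability of discrete-time systems with normalized stable factor perturbation. *Int. J. Control*, 52, 441–455.

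Youla, D. C., Bongiorno, J. J., and Lu, C. N. (1974). Single-loop feedback-stabilization of linear multivariable dynamical plants. *Automatica*, 10, 159–173.
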